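# On Amplifying Bounded Noise in Polynomially Perturbed Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a conic constraint is affine in the noise, amplified scenarios enforce a violation probability $\epsilon$ with a sample whose size does not depend on $\epsilon$. We ask for which bounded noises this survives polynomial dependence of arbitrary degree. Let $\xi_i$ be independent, with $|\xi_i|\le1$ and $\mathbf E\ln|\xi_i-z|\ge\ln r>-\infty$ for all $z$. We prove that for every polynomial $P$ of degree $d$ and every $p\ge1$, the $L^p$ norm of $|P(\xi)|^{1/d}$ is at most $O(1)\sqrt p/r$ times its geometric mean, in every dimension. Neither log-concavity nor a density is needed. For identically distributed nonconstant perturbations, the condition $r>0$ is also necessary for a bound of this form. As a consequence, $O(n+\ln(1/\delta))$ scenarios, amplified by $O(r^{-2}\sqrt{\ln(1/\epsilon)})$ and imposed along complex discs, make the solution of an $n$-variable program safe with confidence $1-\delta$. For rotation-invariant complex noise, fixed $r$ and $\epsilon\le1/(24d)$, the approximation is also tight up to logarithmic factors.

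## 1 The problem

Consider the chance constraint

$$\mathrm{Prob}\{\mathrm{Re}\,A(x,\sigma\xi)\in\mathbf K\}\ge1-\epsilon,\tag{1}$$

where

• $\mathbf K$ is a closed convex cone with nonempty interior in a finite-dimensional real space $E$, and $\sigma>0$;

• $A(x,\zeta)$ is a polynomial of degree at most $d$ in $\zeta\in\mathbf C^k$, whose coefficients lie in $E+iE$ and are affine in $x\in\mathbf R^n$;

• $\xi_1,\dots,\xi_k$ are real or complex random variables such that

$$\xi_i\text{ are independent},\qquad|\xi_i|\le1.\tag{2}$$

For real noise and real coefficients, "Re" can be dropped in (1). High degrees are common: the state of a linear system with uncertain matrices has degree $d$ after $d$ steps.

For a Linear Matrix Inequality (LMI) that is affine in Gaussian noise, Nemirovski [11, Proposition 1] showed that the constraint need only be imposed on a sample of size independent of $\epsilon$, once the sample is multiplied by $\Theta=O(\sqrt{\ln(1/\epsilon)})$. The proof rests on a dilation inequality for convex sets. Nemirovski and Shapiro [12] treated other noises by sampling from a majorizing distribution, again using convexity in $\xi$. Choi, Deo, Lagoa and Subramanyam [4] allow nonlinear constraints, but their guarantees are asymptotic in $\epsilon$ and their assumptions exclude bounded noise.

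Majorization does not carry over to polynomials. The form $k\sum_i\zeta_i^4-3(\sum_i\zeta_i^2)^2$ is typically of order $k^{3/2}$ under Gaussian noise and of order $k^2$ under uniform noise. Gaussian scenarios would therefore need amplification of order $k^{1/8}$ to protect against uniform noise. We sample from the true distribution instead, and ask:

*For which distributions satisfying (2) does amplification by $O(\sqrt{\ln(1/\epsilon)})$ work, uniformly in the degree and in the number of perturbations?*

The answer involves the following one-dimensional quantity.

**Definition 1** *The spread of a random variable $\eta$ is $r(\eta)=\inf_{z\in\mathbf C}\exp\{\mathbf E\ln|\eta-z|\}$. For a noise satisfying (2) we set $r=\min_ir(\xi_i)\in[0,1]$.*

Typical cases:

— the uniform distribution on $[-1,1]$ has spread $1/e$, and the one on the unit circle has spread $1$;

— if $\mathrm{Prob}\{|\eta-z|\le t\}\le Lt^\alpha$ for all $z,t$, then $r(\eta)\ge(eL)^{-1/\alpha}$. This covers all bounded densities, and also singular distributions such as Cantor's;

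— a distribution with an atom has spread $0$.

Below, $C$, $C_1$ and $O(1)$ are absolute constants.

## 2 The results

### 2.1 Moments of polynomials

Let $\mathcal H$ be the class of functions $h:\mathbf C^k\to[0,\infty)$ such that $h(\zeta)/(1+\|\zeta\|)$ is bounded and $\ln h$ is plurisubharmonic. The latter means upper semicontinuous and, on every complex line, subharmonic or identically $-\infty$. The class contains all norms on $\mathbf C^k$ and all functions $|P|^{1/d}$ with $\deg P\le d$, and it is closed under finite maxima.

For a bounded random variable $Y\ge0$, write $\|Y\|_p=(\mathbf EY^p)^{1/p}$ and $\|Y\|_0=\exp\{\mathbf E\ln Y\}=\lim_{p\downarrow0}\|Y\|_p$.

**Theorem 1** *Let $\xi$ satisfy (2) with $r>0$, and let $h\in\mathcal H$. Then*

$$\|h(\xi)\|_p\le\frac6r\sqrt{\frac pq}\,\|h(\xi)\|_q,\qquad0<q\le p<\infty,\tag{3}$$

$$\|h(\xi)\|_p\le\frac Cr\sqrt p\,\|h(\xi)\|_0,\qquad1\le p<\infty.\tag{4}$$

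*Conversely, let $\xi$ satisfy (2), and let $\|h(\xi)\|_2\le M\|h(\xi)\|_0$ for all $h\in\mathcal H$. Then $r(\xi_i)\ge\sqrt{\mathrm{Var}\,\xi_i}/M$ for all $i$.*

The converse follows by taking $h(\zeta)=|\zeta_i-z|$. Thus, for independent copies of a bounded nonconstant variable, a comparison with the geometric mean for affine functions of *one* variable already implies a sub-Gaussian comparison in all degrees and dimensions.

The closest earlier results are those of Carbery and Wright [3] and Nazarov, Sodin and Volberg [10]. They are uniform in degree and dimension, but require a log-concave distribution and have $p$ in place of $\sqrt p$. Their extension in [5] also requires a concavity property of the measure. Theorem 1 allows even totally disconnected supports.

Classical hypercontractivity [1, 8] does apply to general independent variables. However, it compares moments of $h=|P|^{1/d}$ of order at least $d$, and descending from there to the median by Hölder's inequality costs factors growing with $d$. For recent estimates at a fixed degree under products of bounded densities, see [7].

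### 2.2 Dilations of nonconvex sets

We replace the separating hyperplanes of a convex set by hypersurfaces. Call an open set $\Omega\subset\mathbf C^k$ containing $0$ *admissible* if every point outside $\Omega$ is a zero of some polynomial that has no zeros in $\Omega$. Put

$$\Omega^\circ=\{\zeta:\ z\zeta\in\Omega\ \text{ for all }z\in\mathbf C,\ |z|\le1\}\subset\Omega.$$

**Theorem 2** *Let $\xi$ satisfy (2) with $r>0$, let $\Omega$ be admissible, and let $0<\theta<1$, $0<\epsilon\le1/e$. If $\Theta\ge(C_1/r)^{1/\theta}\sqrt{\ln(1/\epsilon)}$, then*

$$\mathrm{Prob}\{\xi\in\Omega^\circ\}\ge\theta\ \Rightarrow\ \mathrm{Prob}\{\xi/\Theta\in\Omega^\circ\}\ge1-\epsilon.$$

We shall use $\theta=1/2$ and the corresponding factor

$$\Theta(\epsilon)=C_1^2r^{-2}\sqrt{\ln(1/\epsilon)}.$$

For example, let $M(\zeta)$ be a square polynomial matrix with $M(0)$ Hurwitz. The set where $M(\zeta)$ is Hurwitz is admissible, as the polynomials $\det(\lambda I-M(\zeta))$ with $\mathrm{Re}\,\lambda\ge0$ show. Draw $\lceil\log_2(1/\delta)\rceil$ samples $\xi^s$, and accept the system if $M(z\Theta(\epsilon)\xi^s)$ is Hurwitz for all $s$ and all $|z|\le1$. A system with $\mathrm{Prob}\{M(\xi)\text{ is not Hurwitz}\}>\epsilon$ is then accepted with probability at most $\delta$.

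### 2.3 Scenario approximation

Let $\mathcal X[\sigma,\epsilon]$ be the feasible set of (1). It contains the set

$$\mathcal D[\sigma,\epsilon]=\big\{x:\ \mathrm{Prob}\{\mathrm{Re}\,A(x,z\sigma\xi)\in\mathbf K\ \ \forall|z|\le1\}\ge1-\epsilon\big\}.$$

Given a convex compact set $X\subset\mathbf R^n$ and independent copies $\xi^1,\dots,\xi^S$ of $\xi$, consider the convex program

$$\min_{x\in X}\big\{c^Tx:\ \mathrm{Re}\,A(x,z\Theta\sigma\xi^s)\in\mathbf K\ \ \forall|z|\le1,\ \ s=1,\dots,S\big\}.\tag{5}$$

Ties between optimal solutions are broken lexicographically.

When $\mathbf K$ is the cone of positive semidefinite $m\times m$ matrices, each scenario contributes one LMI. By harmonicity only $|z|=1$ matters, and there the constraint reads $\sum_{|j|\le d}B_j(x)z^j\succeq0$. By the matrix Fejér–Riesz theorem, this holds if and only if $B_j(x)=\sum_{a-b=j}Q_{ab}$ for some Hermitian block matrix $Q\succeq0$ of size $m(d+1)$. Computing the $B_j$ takes $d+1$ evaluations of $A$, so $A$ need not be expanded into monomials.

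**Proposition 1** *Let $\xi$ satisfy (2) with $r>0$, and let $0<\epsilon\le1/e$, $0<\delta<1$. Take*

$$S\ge5n+4\ln(1/\delta),\qquad\Theta=\Theta(\epsilon),\qquad\kappa=\Theta(\delta/S).$$

(i) *With probability at least $1-\delta$, either (5) is infeasible or its solution belongs to $\mathcal D[\sigma,\epsilon]$, and so satisfies (1).*

(ii) *Each fixed $x\in X\cap\mathcal D[\kappa\Theta\sigma,1/2]$ is feasible for (5) with probability at least $1-\delta$.*

(iii) *If the distribution of every $\xi_i$ is invariant under rotations of $\mathbf C$, and $\epsilon\le1/(24d)$, then (ii) applies to each $x\in X\cap\mathcal X[5\kappa\Theta\sigma,\epsilon]$.*

None of $S,\Theta,\kappa$ depends on $d$, $k$ or $\mathbf K$. Under the hypotheses of (iii), we obtain both safety and tightness relative to (1). For real noise, we claim tightness only relative to the sets $\mathcal D$. Item E below explains why.

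### 2.4 Sharpness and the role of the assumptions

**A. The size of $\Theta$.** For independent copies of any nonconstant bounded variable, apply the Central Limit Theorem to $|\sum_i(-1)^i\xi_i|$ with $k$ even. This shows that the orders $\sqrt p$ and $\sqrt{\ln(1/\epsilon)}$ cannot be lowered.

The exponent $1/\theta$ is exact as well. Let $k=1$, and let $\xi$ be uniform on $[-t,t]$ with probability $\theta$ and uniform on $[-1,1]$ otherwise. Then $r=t^\theta/e$. For $\Omega=\{|\zeta|<t\}$ and $\epsilon\le(1-\theta)/2$, one needs $\Theta\ge1/(2t)=\frac12(er)^{-1/\theta}$.

**B. Atoms.** Let the $\xi_i$ be independent copies of a nonconstant variable with an atom, for instance a random sign. The polynomial $Q(\xi)=\prod_{j\le l}(\xi_{2j}-\xi_{2j-1})$ vanishes with a probability that is less than $1$, but exceeds $\theta$ for large $l$. Taking $\Omega=\{|Q|<t\}$ with $t\downarrow0$, we see that for small $\epsilon$ no finite $\Theta$ works.

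**C. Boundedness.** In [11], the noise is only required to have zero mean and satisfy $\mathbf E\exp\{\xi_i^2/4\}\le\sqrt2$. This does not suffice for (4), even when the densities are at most $1/2$. The counterexample uses an expansion from Sherstov's work on robust polynomials [14].

Let $a\ge20$ and $\xi_i=a(b_i-\tau)+U_i$, where $b_i\sim\mathrm{Bernoulli}(\tau)$ and the uniform variables $U_i\in[-1,1]$ are all independent. For small $\tau$, the conditions above hold and $r(\xi_i)\ge1/e$. Choose $k$ so that the event $B=\{b_1=\dots=b_k=0\}$ has probability in $[1/4,1/2]$. Put $y_i=1-2(\xi_i/a+\tau)$, so that $|y_i^2-1|\le5/a$, and let

$$F(t)=\prod_{i=1}^k\tfrac12\Big(1+y_i\,[1+t(y_i^2-1)]^{-1/2}\Big).$$

Then $F(1)=1_B$, and $|F(t)|\le2^k$ for $|t|\le a/10$. The sum $P_N$ of the Taylor coefficients of $F$ of orders $0,\dots,N$ is a polynomial in $\xi$ of degree at most $k+2N$. By Cauchy's estimates, $|P_N-1_B|\le2^k(10/a)^N$.

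For large $N$, the function $h=|P_N|^{1/(k+2N)}$ thus lies in $[1/2,2]$ on $B$ and is at most $4/\sqrt a$ off $B$. Hence $\|h\|_1/\|h\|_0\to\infty$ as $a\to\infty$.

**D. Complex discs.** Let $\xi$ be uniform on $[-1,1]^2$, let $\epsilon<1/4$, and consider $1+L(\xi_1^2-16\epsilon^2\xi_2^2)\ge0$. For large $L$, this constraint is violated with probability greater than $\epsilon$. Yet with probability at least $1-2\epsilon S$ it holds at all *real* multiples of $S$ samples. Real amplification alone therefore needs $S$ of order $1/\epsilon$.

**E. Tightness for real noise.** Let $\xi$ be uniform on $[-1,1]^k$, let $G$ be the adjacency matrix of a graph with stability number $\alpha$, and let $a\le k$ be a positive integer. Consider

$$a\,y^T(I+G)y-\Big(\sum_iy_i\Big)^2\ge0,\qquad y_i=(\sigma\xi_i)^2.$$

If $\alpha\le a$, this always holds, by the Motzkin–Straus theorem [9]. If $\alpha>a$, it fails in a $k^{-O(1)}$-neighbourhood of the indicator vector of a stable set of size $a+1$. It then fails with probability at least $k^{-O(k)}$, whatever $\sigma$ is. So an approximation of (1) checkable in time polynomial in the data size and $\ln(1/\epsilon)$ cannot be tight within any finite factor unless P = NP (or NP ⊂ BPP, if randomization is allowed).

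## 3 The techniques

The idea is to sweep each perturbation onto a circle of radius $R$. This multiplies the moments of $h$ by at most $(R+1)/r$, *in total* rather than once per coordinate. In return, it controls moments of an order about $R^2$ times higher. Standard facts on subharmonic functions are used freely; see [13].

For $R>1$, define $Z^R=(Z_1,\dots,Z_k)$ as follows. Given $\xi$, the coordinates $Z_j=Re^{i\phi_j}$ are independent, and the density of $\phi_j$ with respect to $d\phi/2\pi$ is the Poisson kernel

$$\Pi_x(\phi)=1+2\,\mathrm{Re}\sum_{l\ge1}(x/R)^le^{-il\phi}\in\Big[\frac{R-1}{R+1},\frac{R+1}{R-1}\Big],\qquad x=\xi_j.\tag{6}$$

The $Z_j$ are also unconditionally independent. For $h\in\mathcal H$ and $q>0$, the function $h^q$ is subharmonic in each variable, so

$$h^q(\xi)\le\mathbf E\{h^q(Z^R)\mid\xi\}.\tag{7}$$

Since $|Z_j-z|=|R-\bar zZ_j/R|$, the Poisson formula gives

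$$\mathbf E\{\ln|Z_j-z|\mid\xi\}=\begin{cases}\ln|\xi_j-z|,&|z|\ge R,\\ \ln|R-\bar z\xi_j/R|,&|z|\le R.\end{cases}\tag{8}$$

### 3.1 Lemniscates and the cost of sweeping

**Lemma 1** *Under the hypotheses of Theorem 1, for all $R>1$ and $q\ge0$,*

$$\|h(Z^R)\|_q\le\frac{R+1}r\,\|h(\xi)\|_q.$$

Transferring inequalities through polynomial preimages is a known method in one variable; see Totik [15]. Here it lets a single complex parameter move all $k$ coordinates at once.

**Proof.** It suffices to treat $q>0$. Let $\mu_j$ be the distribution of $\xi_j$. The potential of a measure $\mu$ is $U^\mu(z)=\int\ln|z-w|\,d\mu(w)$, and $\Delta U^\mu=2\pi\mu$. By assumption, $U^{\mu_j}\ge\ln r$.

For each $N$, choose monic polynomials $P_j$ of degree $N$, with roots in the closed unit disc, whose empirical root distributions $\mu_j^N$ converge weakly to $\mu_j$ as $N\to\infty$. For $s>0$, let $\nu^N_{j,s}$ be the distribution of a uniformly chosen root of $P_j(z)=s^N\omega$, where $\omega$ is uniform on the unit circle. Roots are counted with multiplicity. This measure is supported in $\{|z|\le1+s\}$, and Jensen's formula gives

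$$U^{\nu^N_{j,s}}(z)=\tfrac1N\,\mathbf E\ln|P_j(z)-s^N\omega|=\max\{U^{\mu^N_j}(z),\ln s\}.\tag{9}$$

Put $I_N(s)=\int h^q\,d(\nu^N_{1,s}\otimes\dots\otimes\nu^N_{k,s})$.

*Step 1: $s^{-q}I_N(s)$ is nonincreasing in $s$.* Fix $\omega_1,\dots,\omega_k$ of modulus one. For $t\in\mathbf C$, let $G(t)$ be the average of $h^q(\zeta)$ over the $N^k$ solutions of

$$P_j(\zeta_j)=t\omega_j,\qquad j=1,\dots,k.$$

Outside a finite set of values of $t$, the solutions are locally holomorphic in $t$. A sum of functions with subharmonic logarithms again has a subharmonic logarithm, so $\ln G$ is subharmonic outside this set. Moreover, $|\zeta_j|\le1+|t|^{1/N}$, whence $G(t)\le\mathrm{const}\cdot(1+|t|)^{q/N}$.

The function $|t|^{q/N}G(1/t)$ is therefore subharmonic outside a finite set and bounded near each point of that set, including $0$. It extends subharmonically to $\mathbf C$, and its means over circles centred at $0$ are nondecreasing in the radius. Equivalently, $s^{-q}$ times the mean of $G$ over $|t|=s^N$ is nonincreasing in $s$. Averaging over independent uniform $\omega_j$ proves the claim.

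*Step 2: $\limsup_NI_N(r)\le\mathbf Eh^q(\xi)$.* The map $w\mapsto\ln|\cdot-w|$ is continuous into $L^1_{\rm loc}(\mathbf C)$, so $U^{\mu_j^N}\to U^{\mu_j}$ in $L^1_{\rm loc}$. By (9), the potentials of $\nu^N_{j,r}$ converge to

$$\max\{U^{\mu_j},\ln r\}=U^{\mu_j}.$$

This is where the spread enters. Taking Laplacians, we get $\nu^N_{j,r}\to\mu_j$ as distributions. The supports lie in a fixed disc, so the convergence is also weak. The claim follows since $h^q$ is upper semicontinuous and locally bounded.

*Step 3: $\mathbf Eh^q(Z^R)\le\liminf_NI_N(R+1)$.* Let $\hat\mu_j^N$ be the result of sweeping $\mu_j^N$ by the kernel (6), and put

$$D=U^{\nu^N_{j,R+1}}-U^{\hat\mu^N_j}.$$

By (8) and (9), $D\ge0$ everywhere and $D=0$ for $|z|\ge R+2$. Hence, for smooth subharmonic $f$ on $\mathbf C$,

$$\int f\,d\nu^N_{j,R+1}-\int f\,d\hat\mu^N_j=\frac1{2\pi}\int D\,\Delta f\ge0.$$

Mollification extends the inequality to all nonnegative subharmonic $f$. Applying it one coordinate at a time gives

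$$\int h^q\,d(\hat\mu^N_1\otimes\dots\otimes\hat\mu_k^N)\le I_N(R+1).$$

The density of $\hat\mu_j^N$ on the circle converges uniformly to that of $Z_j$, so the left side tends to $\mathbf Eh^q(Z^R)$.

Since $r<R+1$, the three steps give $\mathbf Eh^q(Z^R)\le((R+1)/r)^q\,\mathbf Eh^q(\xi)$. ∎

### 3.2 The gain from sweeping

**Lemma 2** *Let $\xi$ satisfy (2), $h\in\mathcal H$, $0<q\le p$ and $R=1+4\sqrt{p/q}$. Then $\|h(\xi)\|_p\le\|h(Z^R)\|_q$.*

Combining hypercontractivity with the subharmonicity of small powers goes back to Janson [6].

**Proof.** Put $\ell=2p/q\ge2$, so that $(R-1)^2=8\ell$. Fix $j$, and let $m=\mathbf E\,\Pi_{\xi_j}$ be the density of $\phi_j$. By (6) and Parseval's identity, for $|x|\le1$,

$$\int\frac{(\Pi_x-m)^2}m\,\frac{d\phi}{2\pi}\le\frac{R+1}{R-1}\cdot2\sum_{l\ge1}\frac4{R^{2l}}=\frac8{(R-1)^2}=\frac1\ell.$$

Let $f(Z_j)$ be real, with mean $a$ and variance $v^2$. By the Cauchy–Schwarz inequality, the centred variable $\mathbf E\{f(Z_j)\mid\xi_j\}-a$ is bounded in modulus by $b=v/\sqrt\ell$. Convexity and Bonami's two-point inequality [1] now give

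$$\mathbf E\,\big|\mathbf E\{f(Z_j)\mid\xi_j\}\big|^\ell\le\frac{|a+b|^\ell+|a-b|^\ell}2\le\big(a^2+(\ell-1)b^2\big)^{\ell/2}\le(a^2+v^2)^{\ell/2}.$$

Thus conditional expectation is a contraction from $L^2$ to $L^\ell$ in each coordinate. By Minkowski's integral inequality, so is the tensor product of these operators. Apply it to $h^{q/2}$ and use (7). ∎

Lemmas 1 and 2 prove (3), because $R+1\le6\sqrt{p/q}$.

### 3.3 Passing to the geometric mean

In this subsection $Z=Z^R$ with $R=2$. Replacing $h$ by $\max\{h,t\}$ and letting $t\downarrow0$ at the end, we may assume that $u=\ln h$ is bounded below.

**Lemma 3** $\mathrm{Var}\,u(Z)\le15$.

**Proof.** *Circles.* The restriction $v$ of $u$ to an affinely parametrized complex line is subharmonic, with $v(t)\le\ln(1+|t|)+\mathrm{const}$. Its Riesz measure $\nu$ thus has mass at most $1$, and

$$v(t)=\mathrm{const}+\int\ln\frac{|t-w|}{\max\{1,|w|\}}\,d\nu(w).$$

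On $|t|=1$, the integrand has mean zero and mean square at most $\frac12\sum_{l\ge1}l^{-2}=\pi^2/12$. So the variance of $v$ on the unit circle is at most $\pi^2/12$.

*Tori.* Let $\omega$ be uniform on the unit torus, and expand $u(2\omega)=\sum_{\alpha\in\mathbf Z^k}c_\alpha\omega^\alpha$. Multiplying the coordinates in a set $J$ by a common $e^{i\phi}$ traces a circle in a complex line. Averaging the previous bound over $\omega$ gives

$$\sum_{\alpha:\ \sum_{j\in J}\alpha_j\ne0}|c_\alpha|^2\le\pi^2/12.$$

Every $\alpha\ne0$ is counted for at least half of all sets $J$. Hence $\mathrm{Var}\,u(2\omega)\le\pi^2/6$. The same bound holds when some coordinates are frozen.

*The vector $Z$.* By (6), the density $m_j$ of $Z_j$ relative to the uniform distribution lies in $[1/3,3]$. Independently erase each $Z_j$ with probability $1/(3m_j(Z_j))$. Let $W_j$ record either the value of $Z_j$ or the fact that it was erased. Given $W$, the erased coordinates are independent and uniform, so $\mathrm{Var}(u(Z)\mid W)\le\pi^2/6$.

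For a function $f$ of one coordinate,

$$\mathbf E\,\mathrm{Var}(f(Z_j)\mid W_j)=\tfrac13\mathrm{Var}\,f(2\omega_j)\ge\tfrac19\mathrm{Var}\,f(Z_j).$$

Thus conditioning on $W_j$ preserves constants and maps centred functions to centred functions, with squared norm at most $8/9$. The tensor product of these operators has the same properties (cf. [16]). Therefore

$$\mathrm{Var}\,u(Z)\le\pi^2/6+\tfrac89\mathrm{Var}\,u(Z),$$

that is, $\mathrm{Var}\,u(Z)\le3\pi^2/2<15$. ∎

**Proof of (4).** By (8), the vector $Z/2$ satisfies (2) with spread at least $1/2$. Applying (3) to it gives

$$\|h(Z)\|_p\le12\sqrt p\,\|h(Z)\|_1,\qquad p\ge1.$$

With $p=2$, the Paley–Zygmund inequality shows that $h(Z)\ge\frac12\|h(Z)\|_1$ with probability at least $1/1152$. By Lemma 3 and Chebyshev's inequality,

$$\ln\big(\tfrac12\|h(Z)\|_1\big)\le\mathbf Eu(Z)+\sqrt{15\cdot1152}.$$

Combining these two bounds with (7) and Lemma 1, we obtain

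$$\|h(\xi)\|_p\le\|h(Z)\|_p\le O(1)\sqrt p\,\|h(Z)\|_0\le O(1)\frac{\sqrt p}r\,\|h(\xi)\|_0.\qquad∎$$

### 3.4 From moments to scenarios

**Proof of Theorem 2.** Define

$$h(\zeta)=\max\{|\lambda|:\ \lambda=0\ \text{ or }\ \zeta/\lambda\notin\Omega\}.$$

Then $h(z\zeta)=|z|h(\zeta)$ and $\{h<1\}=\Omega^\circ$. The set $\Omega^\circ$ is open and contains $0$, so $h$ is upper semicontinuous and grows at most linearly.

Let $Q=\sum_{j=0}^DQ_j$ be a polynomial without zeros in $\Omega$, split into homogeneous parts; note that $Q_0\ne0$. Let $h_Q(\zeta)$ be the largest modulus of a root $\lambda$ of $\sum_jQ_j(\zeta)\lambda^{D-j}$. This is the spectral radius of a companion matrix that is polynomial in $\zeta$. By Vesentini's theorem (see [13]), the logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic. Admissibility gives $h=\sup_Qh_Q$. An upper semicontinuous supremum of plurisubharmonic functions is plurisubharmonic, so $h\in\mathcal H$.

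Put $g=\max\{h,1\}(\xi)$ and $\beta=1-\theta$. Since $\xi$ has no atoms, the event $\{g>1\}$ is contained in an event of probability exactly $\beta$. Jensen's inequality on that event, followed by (4), yields

$$\ln\|g\|_0\le\beta\ln\frac{\|g\|_1}\beta\le\beta\ln\frac Cr+\beta\ln\frac1\beta+\beta\ln\|g\|_0.$$

As $\beta\ln(1/\beta)\le\theta$, we get $\|g\|_0\le e(C/r)^{\beta/\theta}$. Using (4) again,

$$\|g\|_p\le e(C/r)^{1/\theta}\sqrt p.$$

Take $p=\ln(1/\epsilon)$ and $C_1=e^2C$. Then $\Theta\ge e\|g\|_p$, and Markov's inequality gives $\mathrm{Prob}\{h(\xi)\ge\Theta\}\le e^{-p}=\epsilon$. ∎

**Proof of Proposition 1.** We first show that, for all $\sigma>0$ and $0<\epsilon\le1/e$,

$$\mathcal D[\Theta(\epsilon)\sigma,1/2]\subset\mathcal D[\sigma,\epsilon].\tag{10}$$

Let $x$ belong to the left side, so that $\mathrm{Re}\,A(x,0)\in\mathbf K$. Fix $y\in\mathrm{int}\,\mathbf K$, and for $t>0$ put

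$$\Omega_t=\{\zeta:\ \mathrm{Re}\,A(x,\Theta(\epsilon)\sigma\zeta)+ty\in\mathrm{int}\,\mathbf K\}.$$

Suppose $\zeta_0\notin\Omega_t$. By separation, some nonzero $f$ in the dual cone gives a polynomial $Q(\zeta)=\langle f,A(x,\Theta(\epsilon)\sigma\zeta)+ty\rangle$ with $\mathrm{Re}\,Q(\zeta_0)\le0$, while $\mathrm{Re}\,Q>0$ on $\Omega_t$. The polynomial $Q-Q(\zeta_0)$ shows that $\Omega_t$ is admissible. Applying Theorem 2 and letting $t\downarrow0$ proves (10).

(i) We use the argument of Calafiore and Campi [2]. Let $x^*$ solve (5). Consider the $S$ scenario constraint sets, together with the convex set of those $x\in X$ for which $(c^Tx,x)$ lexicographically precedes $(c^Tx^*,x^*)$. These sets have no common point. By Helly's theorem, some $n+1$ of them have none, and the last set must be among these. So $x^*$ already solves a subprogram with $n$ scenarios.

Fix $n$ indices. If the solution of their subprogram lies outside $\mathcal D[\Theta\sigma,1/2]$, it satisfies the remaining scenarios with conditional probability at most $2^{n-S}$. Hence the probability that $x^*$ exists and lies outside this set is at most

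$$\binom Sn2^{n-S}\le4^n(3/4)^S\le\delta.$$

Now apply (10).

(ii) By (10), $x\in\mathcal D[\Theta\sigma,\delta/S]$. Take the union bound over the scenarios.

(iii) It suffices to prove $\mathcal X[5\sigma,\epsilon]\subset\mathcal D[\sigma,1/2]$ for every $\sigma$. Let $x\in\mathcal X[5\sigma,\epsilon]$. By rotation invariance and Markov's inequality, with probability at least $1/2$ the fraction of angles $\phi$ with $\mathrm{Re}\,A(x,5\sigma e^{i\phi}\xi)\notin\mathbf K$ is at most $2\epsilon$. Fix such a $\xi$ and an $f$ in the dual cone, and write

$$T(\phi)=\langle f,\mathrm{Re}\,A(x,5\sigma e^{i\phi}\xi)\rangle=a_0+\mathrm{Re}\sum_{j=1}^da_je^{ij\phi},\qquad a_0\in\mathbf R.$$

With norms taken for $d\phi/2\pi$, we have $\|T\|_\infty\le(2d+1)\|T\|_1$. Therefore

$$\|T\|_1\le a_0+4\epsilon\|T\|_\infty\le a_0+\tfrac12\|T\|_1.$$

Thus $|a_j|\le2\|T\|_1\le4a_0$, and $a_0+\mathrm{Re}\sum_ja_jz^j\ge0$ for $|z|\le1/5$. Since $f$ was arbitrary, $\mathrm{Re}\,A(x,z\sigma\xi)\in\mathbf K$ for all $|z|\le1$. ∎
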